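# On the Worst-Case Variance of the Averaged Number of Shadow Vertex Pivot Steps in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Introduction:** An average-case bound describes the typical behaviour of an algorithm only if the running time stays near its mean. We examine how far this is so in Borgwardt's model of the simplex method, cf. Borgwardt (1987). The problems are

(1) $$\max v^Tx\quad\text{subject to}\quad a_i^Tx\le 1,\ i=1,\dots,m,$$

where $m\ge n\ge2$ and the $a_i\in\mathbb R^n\setminus\{0\}$ are independent with a rotationally symmetric law $\mu$. Let $s$ be the number of pivot steps in phase II of the shadow vertex algorithm, averaged over the directions of the initial and the final objective. We keep $n$ fixed and study

(2) $$V_m:=\frac{\operatorname{Var}(s)}{\mathrm E^2(s)},\qquad m\to\infty .$$

Küfer (1993) states two theorems for laws on the unit ball $\Omega_n$. (All attributions refer to this preprint, not to the later journal version.) Let $\tilde G$ be the inverse of $G(h):=\mathrm P(a^{(n)}>h)$. His theorem 1 gives

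(3) $$V_m=O\big((1-\tilde G(\tfrac1m))^{(n-1)/2}\big)$$

when the radial tail varies regularly at the boundary. His theorem 2 asserts that $V_m\to0$ for every rotationally symmetric law on $\Omega_n$.

We show that the second assertion is false in every dimension, and we determine its sharp replacement: $V_m=o(m^{1/(n-1)}/\ln m)$. The failures are rare on a logarithmic scale, however. For every rotationally symmetric law on the ball, even (3) holds outside a set of $m$ of arbitrarily small upper logarithmic density. Finally, we prove that (3) is of exact order for regularly varying tails if $n\ge3$, and we give a lower bound for all these laws if $n\ge4$.

The closest earlier examples concern the number of vertices of a random convex hull. For $n=2$ this number equals $4s$ once the origin is an interior point. Devroye (1991) showed that its expectation can oscillate. Massé (1999, 2000) studied its variance and refuted a conjectured general law of large numbers, so we claim no priority for the mere possibility of a failure in the plane. Concentric spheres with rapidly decreasing masses, which we also use, appear in Bárány et al. (2020). Those authors also suggest that a related bound on expectations might survive on a set of sample sizes of positive density.

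For the uniform law on the sphere, Bonnet et al. (2021) prove concentration of the size of a fixed shadow. Variance lower bounds for face numbers under regular laws are due to Reitzner (2005), Bárány and Vu (2007) and Pafis and Pandis (2026), among others. We know of no earlier result giving the extremal growth of $V_m$, or a rate for it without regularity assumptions.

## Main results:

Let $F$ be the distribution function of $\|a\|$ and $\overline F:=1-F$. We denote by $\mathcal B$ the class of rotationally symmetric laws on $\Omega_n\setminus\{0\}$ with $\overline F(t)>0$ for all $t<1$. The last condition is only a normalization, since $s$ is invariant under scaling. Küfer's class $\mathcal R\subset\mathcal B$ consists of the laws for which $\overline F(1-x)$ varies regularly with an index $\alpha>0$ as $x\to0+$.

The *upper density* and the *upper logarithmic density* of $\mathcal M\subset\mathbb N$ are
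$$\limsup_{M\to\infty}\frac1M\sum_{m\in\mathcal M,\,m\le M}1\qquad\text{and}\qquad\limsup_{M\to\infty}\frac1{\ln M}\sum_{m\in\mathcal M,\,m\le M}\frac1m .$$

**Theorem 1:** *Let $n\ge2$.*

i) *Every law in $\mathcal B$ satisfies*

(4) $$V_m=o\Big(\frac{m^{1/(n-1)}}{\ln m}\Big),\qquad m\to\infty .$$

ii) *For every positive sequence $\zeta_m\to0$ there is a law in $\mathcal B$, possessing a density, such that*

(5) $$V_m\ge\zeta_m\,\frac{m^{1/(n-1)}}{\ln m}\qquad\text{for infinitely many }m.$$

*Moreover, along a set of $m$ of upper density one, $V_m\to\infty$ and $s/\mathrm E(s)\to0$ in probability.*

**Remark on theorem 1:**

Thus the law of large numbers fails along with the variance estimate. The argument outlined for theorem 2 in Küfer (1993) takes the contribution of pairs of boundary simplices with overlapping caps to be bounded. In our examples this contribution dominates the second moment.

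**Theorem 2:** *Let $n\ge2$ and $K\ge1$. There is a constant $C(n,K)$ such that, for every law in $\mathcal B$,*

(6) $$V_m\le C(n,K)\,(1-\tilde G(\tfrac1m))^{(n-1)/2}$$

*outside a set of $m$ of upper logarithmic density at most $2/K$. In particular, $V_m\to0$ along a set of logarithmic density one.*

**Remark on theorem 2:**

By theorem 1 ii), logarithmic density cannot be replaced by ordinary density.

**Theorem 3:**

i) *For $n\ge4$ there are $c_n,c_n'>0$ such that, for every law in $\mathcal B$ and all sufficiently large $m$,*

(7) $$V_m\ge c_n\,\mathrm E(s)^{-(n-1)}\ge c_n'/m .$$

ii) *For $n\ge3$ and a law in $\mathcal R$, or the uniform law on the sphere,*

(8) $$V_m\asymp(1-\tilde G(\tfrac1m))^{(n-1)/2},\qquad m\to\infty .$$

**Remark on theorem 3:**

By (8) the sphere attains the order $1/m$ in (7). If $\overline F(1-x)\sim cx^\alpha$, the order in (8) is $m^{-(n-1)/(2\alpha+n-1)}$. Formula (8) of Küfer (1993) has $\alpha$ in place of $2\alpha$, evidently a misprint in view of his corollary for the ball. Part i) fails for $n=2$, since on the circle $s=m/4$ outside an event of exponentially small probability. We leave part i) open for $n=3$.

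## Proof of the main theorems—auxiliary results:

Put $d:=n-1$. Positive constants $c,C$ may change from line to line and depend only on $n$, unless stated otherwise. All hyperplanes are $\mu$-null, so we assume the sample to be in general position.

The half-space $H(u,h):=\{x\mid u^Tx>h\}$, $\|u\|=1$, has *normal* $u$, *height* $h$ and mass $G(h)$. It is *empty* if it contains no sample point. A set of $n$ sample points on the boundary of an empty half-space of positive height is a *boundary simplex*, and a set of $d$ such points is a *ridge*. Both span faces of $Y:=\operatorname{conv}(0,a_1,\dots,a_m)$.

For a set $R$ of $d$ points, let $W(R)$ be the fraction of the unit sphere of $\operatorname{lin}R$ lying in $\operatorname{cone}R$. Let $|R|$ be the $(d-1)$-volume of $\operatorname{conv}R$, which is 1 if $d=1$. Borgwardt's representation of $s$, cf. formula (13) in Küfer (1993), is

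(9) $$s=\sum_{S\text{ boundary simplex}}\tilde W(S),\qquad\tilde W(S):=\frac14\sum_{R\subset S,\ \#R=d}W(R).$$

A ridge lies in two facets of $Y$, at most one of which contains the origin. Hence

(10) $$\frac14\sum_{R\text{ ridge}}W(R)\le s\le\frac12\sum_{R\text{ ridge}}W(R)\le m^d .$$

Let $\gamma(\rho)$ be the normalized measure of a spherical cap of angular radius $\rho$. Then $\gamma(\rho)\asymp\rho^d$ and $\gamma'(\rho)\le C\rho^{d-1}$. With $\rho_h(r):=\arccos(h/r)$ we have

(11) $$G(h)=\int_{r>h}\gamma(\rho_h(r))\,dF(r),\qquad \rho_h(r)^2\asymp r-h\quad\text{for }\tfrac12\le h<r\le1 .$$

We begin with a coverage estimate of classical type, cf. Gilbert (1965).

**Lemma 1:** *For every rotationally symmetric law on $\mathbb R^n\setminus\{0\}$ and every $r>0$,*
$$\mathrm P(\text{some half-space of height }r\text{ is empty})\le C\,(1+m\overline F(r))^d\,e^{-mG(r)} .$$

**Proof:**
Only points of norm greater than $r$ matter. For a set $I$ of at most $d$ such points, let $\Gamma_I$ consist of the unit vectors $u$ with $u^Ta=r$ for all $a\in I$. Suppose that the set $U$ of normals of empty half-spaces of height $r$ is nonempty, and choose a maximal $I$ with $U\cap\Gamma_I\ne\emptyset$.

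If $\#I=d$, then $\Gamma_I$ has at most two elements. Otherwise $\Gamma_I$ is connected, and by maximality $U\cap\Gamma_I$ is open and closed in it, so $\Gamma_I\subset U$. In both cases $U$ contains one of at most two vectors selected from $I$ alone. The probability is therefore at most $\sum_{j\le d}2(m\overline F(r))^j(1-G(r))^{m-j}$. As $G(r)\le\frac12$, the claim follows. □

The example of theorem 1 ii) is built in stages. At each stage, about $\ln m$ outer points almost always hide a sphere carrying a fixed fraction of the sample. The outer points are layered so that they produce only a bounded expected number of pivot steps. The mean then comes from the rare samples in which the inner sphere is visible.

**Lemma 2:** *Let $F_0$ be a radial law on $(0,r]$ with an atom at $r$, let $r<r'<1$ and $q\in\mathbb N$. There is $c_*>0$ with the following property. For arbitrarily large $M$ there is a law $F=(1-p)F_0+pF_1$, where $0<p=O(\ln M/M)$ and $F_1$ has finite support in $(r,r']$ containing $r'$, such that*

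(12) $$V_M>c_*\frac{M^{1/d}}{\ln M},$$

(13) $$V_m>q\quad\text{and}\quad \mathrm E\min\Big(1,\frac{s}{\mathrm E(s)}\Big)<\frac1q\qquad\text{for }M/q\le m\le M .$$

**Proof:**
Here constants may depend on $n,F_0,r',q$, but not on the parameters $L\ge1$ and $\ell\in\mathbb N$. We shall fix $L$ and let $\ell\to\infty$. Put
$$N:=2^\ell,\qquad r_\ell:=\frac{r+r'}2,\qquad r_j:=r_\ell+\frac{r'-r_\ell}{j+1}\quad(0\le j<\ell),$$
$$\Lambda:=\sum_{j=0}^{\ell}2^j\gamma(\rho_r(r_j))\asymp N,\qquad M:=\big\lceil(LN^{1-d}e^{\Lambda})^d\big\rceil .$$
Give the radius $r_j$ the mass $2^j/M$ for $0\le j\le \ell$, and distribute the remaining mass according to $F_0$. Then $p<2N/M$ and $G(r)=\Lambda/M$, and $\ln M\asymp N$ for large $\ell$.

Let $M/q\le m\le M$, and let $A$ be the event that some half-space of height $r$ is empty. Lemma 1 gives $\mathrm P(A)\le CN^de^{-\Lambda m/M}$. Thus

(14) $$\mathrm P(A)\to0\ \text{ uniformly in }m,\qquad \mathrm P(A)\le CL\,M^{-1/d}\ln M\ \text{ for }m=M .$$

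*The contribution of $A^c$.* If $Y$ has a vertex of norm at most $h$, then some half-space of height $h$ is empty. So on $A^c$ the least norm of a vertex is one of the $r_j$. In that case $s\le Z_j^d$, where the number $Z_j$ of points of norm at least $r_j$ is binomial with mean at most $2^{j+1}$.

For $j\ge1$ we have $m\overline F(r_j)\le2^j$. Also $r_{j-1}-r_j\ge cj^{-2}$, so $mG(r_j)\ge c2^jj^{-d}$. Lemma 1 and the Cauchy–Schwarz inequality give

(15) $$\mathrm E(s;A^c)\le C+C\sum_{j\ge1}2^{3jd/2}\exp(-c2^jj^{-d})=:C_0<\infty .$$

*The mean.* We claim that, for large $\ell$,

(16) $$\mathrm E(s)\ge c\,M^{1/d}N^{d-1}e^{-\Lambda}\ge cL .$$

For $n=2$, a point of norm $r$ is a ridge if its tangent half-plane is empty. This has probability at least $(1-\Lambda/M)^M\ge ce^{-\Lambda}$, and (16) follows.

For $n\ge3$, consider linearly independent tuples $(x_1,\dots,x_{d-1})$ on the sphere of radius $(r+r')/2$ whose affine hull has distance greater than $r$ from the origin. They form a nonempty open set. Fix a compact subset of positive measure.

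For a tuple in this subset, let $z\in\operatorname{lin}(x_i)$ satisfy $z^Tx_i=1$ for all $i$. Then $r\|z\|\le1-c$. Hence
$$\Gamma:=\{y\mid \|y\|=1/r,\ y^Tx_i=1\text{ for all }i\}$$
is a circle about $z$ of radius at least $c$, orthogonal to $\operatorname{lin}(x_i)$.

Put $\varepsilon:=M^{-1/d}$. The points $b$ of norm $r$ with $\|b-r^2y\|\le\varepsilon$ for some $y\in\Gamma$ have total mass at least $c\varepsilon^{d-1}$. For these points $W(x_1,\dots,x_{d-1},b)\ge c$ by compactness. Moreover $1-C\varepsilon^2\le y^Tb\le1$ and $z^Tb\le1-c$. So some $y'=y+\tau(y-z)$ with $0\le\tau\le C\varepsilon^2$ satisfies $y'^Tb=y'^Tx_i=1$.

The half-space $\{y'^Tx>1\}$ has height at least $r-C\varepsilon^2$. By (11) its mass is at most
$$G(r)+C\varepsilon^d+Cp\varepsilon^2\le(\Lambda+C)/M,$$
where the two error terms come from the inner and the outer radii. It is therefore free of the other sample points with probability at least $ce^{-\Lambda}$. Now (10) gives $\mathrm E(s)\ge cm^d(N/M)^{d-1}\varepsilon^{d-1}e^{-\Lambda}$, which is (16).

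*Conclusion.* Fix $L$ so that $\mathrm E(s)\ge2qC_0$. Then $\mathrm E(s;A)\ge\mathrm E(s)/2$. By the Cauchy–Schwarz inequality and (15),
$$V_m\ge\frac1{4\mathrm P(A)}-1,\qquad \mathrm E\min\Big(1,\frac s{\mathrm E(s)}\Big)\le\mathrm P(A)+\frac1{2q}.$$
It remains to insert (14). □

**Proof of theorem 1 ii):**
For fixed $m$, the function $s$ is bounded, and it is continuous at samples in general position. Hence any finite set of the strict inequalities (12), (13) survives a sufficiently small weak perturbation of $F$.

Start with the unit mass at radius $\frac12$. At stage $q=1,2,\dots$ apply lemma 2 to the current law, with $r=1-2^{-q}$ and $r'=1-2^{-q-1}$. Choose $M=M_q>qM_{q-1}$, where $M_0:=n$, so large that $\zeta_M<c_*$, $p\le2^{-q}$, and the inequalities of all earlier stages persist. Then spread each atom other than $r'$ uniformly over an interval to its left, short enough to preserve all inequalities obtained so far.

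The remaining atom has mass at most $2^{-q}$. Successive laws thus differ by $O(2^{-q})$ in total variation, and they converge to an absolutely continuous law. It lies in $\mathcal B$ because $\prod(1-2^{-q})>0$. In the limit, the inequalities of every stage hold in non-strict form. This gives (5) at the $M_q$ and the other claims on $\bigcup_q[M_q/q,M_q]$, a set of upper density one. □

We turn to the upper bounds. From now on $\mu\in\mathcal B$ is fixed and $m$ exceeds a threshold depending on $\mu$. Let $J$ be the least integer with $2^J\ge\ln^2m$. For $0\le j\le J$ put
$$\lambda_j:=2^j,\quad t_j:=\tilde G(\lambda_j/m),\quad\theta_j:=\arccos t_j,\quad k_j:=m\overline F(t_j),\quad\varepsilon_j:=k_j^{-1/d},$$
and let $t_{-1}:=1$. Note that $\theta_j\le\theta_J\to0$. We have

(17) $$\lambda_j\le Ck_j\theta_j^d,\qquad \varepsilon_j\le C\theta_j,\qquad \theta_j^d\le C\lambda_j\theta_0^d .$$

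The first two inequalities follow directly from (11). For the third, observe that $G(h)/(1-h)^{d/2}$ is comparable to $\int((r-h)_+/(1-h))^{d/2}dF(r)$, which is nonincreasing in $h$. We omit the index $j$ whenever it is fixed.

**Lemma 3:** *For $0\le j\le J$ we have $\mathrm E(s)\ge c\,e^{-2\lambda_j}k_j^{1/d}$. In particular $\mathrm E(s)\ge c$.*

**Proof:**
Mark $a_i$ if $\|a_i\|>t$, no other point lies in $H(a_i/\|a_i\|,t)$, and no other point of norm greater than $t$ is within angle $2\varepsilon$ of $a_i$. The excluded region has mass at most $(\lambda+C)/m$. So the expected number of marked points is at least $cke^{-2\lambda}$. They are vertices of $Y$, and the caps of radius $\varepsilon$ about their directions are disjoint. For $n=2$ they are ridges, and we are done.

Let $n\ge3$ and suppose $0\in\operatorname{int}Y$. The cones over the boundary simplices tile the sphere. No tile has the direction of a vertex in its interior, so by convexity a tile covers at most half of any of our caps.

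By the relative isoperimetric inequality, a set of volume $v$ covering at most half of such a cap has boundary measure at least $cv/\varepsilon$ inside the cap. Summing over the tiles, we find that each marked point contributes at least $c\varepsilon^{d-1}$ to $\sum W(R)$. Finally, $\mathrm P(0\notin\operatorname{int}Y)$ is exponentially small in $m$ by lemma 1 with $r=\frac12$. It can be neglected because $\lambda\le2\ln^2m$. □

The next lemma is a case of an estimate of Firey (1970) for area measures.

**Lemma 4:** *Let $P$ be a polytope in a ball of radius $3\theta$, let $e$ be a unit vector and $\delta>0$. For a $(d-1)$-face $R$ of $P$, let $\beta(R)$ be the length of the set of its outer unit normals within angle $\delta$ of $e$. Then $\sum_R|R|\,\beta(R)\le C\delta\theta^{d-1}$.*

**Proof:**
Put $\tau:=\theta/\delta$. The points $x+\tau u$, with $x$ in the relative interior of $R$ and $u$ one of these normals, form a part of the boundary of $P+\tau\Omega_n$ of area $\tau|R|\beta(R)$. These parts are disjoint and lie in one ball of radius $4\theta$. A convex surface has area at most $C\theta^d$ inside that ball. □

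The central step is to bound the weight of the ridges near a half-space that is known to be empty. Fix $j$, a unit vector $e$ and $h\in[t,1]$, and put $H_*:=H(e,h)$. Write $\angle H$ for the angle between $e$ and the normal of $H$. Call $H$ *admissible* if $\angle H\le2\theta$ and its height lies in $[t,\min(h,t_{j-1})]$. Let $\kappa$ be the restriction of $m\mu$ to $\{\|x\|>t\}\setminus H_*$, and put
$$\Delta:=(\lambda/2-mG(h))_+ .$$

**Lemma 5:**

i) *Every admissible $H$ satisfies $\kappa(H)\ge c(\lambda\,\angle H/\theta+\Delta)-C$.*

ii) *Let the normals of $H_1,H_2$ enclose an angle at most $\eta$. Let the height of $H_1$ be at least that of $H_2$ and at least $t\cos\varepsilon$. Suppose that $\eta=\varepsilon/\lambda$, or that $\eta=\varepsilon$ and $\angle H_1\ge3\lambda\varepsilon$. Then $\kappa(H_1\cap H_2)\ge c\,\kappa(H_1)-C$.*

**Proof:**
i) The case $j=0$ is trivial. Otherwise the height $h'$ of $H$ satisfies $mG(h')\ge\lambda/2$, so $\kappa(H)\ge\Delta$.

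The mass of $H(u,h')\setminus H(u',h')$ is a subadditive function $g$ of the angle between $u$ and $u'$. It equals $G(h')$ for angles of at least $2\theta$. Hence $g(\phi)\ge G(h')\phi/(4\theta)$ for $\phi\le2\theta$. Since $H_*\subset H(e,h')$, we also have $\kappa(H)\ge mg(\angle H)\ge\lambda\,\angle H/(8\theta)$.

ii) On the sphere of radius $r>t$, the half-space $H_1$ cuts out a cap of radius $\rho\le\rho_t(r)+\varepsilon$. The intersection $H_1\cap H_2$ contains the concentric cap of radius $(\rho-\eta)_+$. The loss in normalized measure is thus at most $C\eta(\rho_t(r)+\varepsilon)^{d-1}$. By (11) and $k\varepsilon^d=1$,

(18) $$m\int_{r>t}(\rho_t(r)+\varepsilon)^d\,dF(r)\le C\lambda .$$

So the total loss in $\kappa$ is at most $C\eta\lambda/\varepsilon$, which settles the first case.

In the second case, (18) bounds the total loss on the spheres with $\rho_t(r)\ge\lambda\varepsilon$ by $C$. On the other spheres, the caps of $H_1$ and $H_*$ have radii below $2\lambda\varepsilon$ and $\lambda\varepsilon$, so they are disjoint. There we integrate $\gamma((\rho-\varepsilon)_+)\ge c\gamma(\rho)-C\varepsilon^d$ and use $k\varepsilon^d=1$ again. □

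**Lemma 6:** *Let $Q\subset\Omega_n$ consist of at most $n$ affinely independent points. Let $b_1,\dots,b_{m'}$, where $m-n\le m'\le m$, be independent with law $\mu$ conditioned on the complement of $H_*$. Let $T$ be the sum of $W(R)$ over all $d$-subsets $R$ of $Q\cup\{b_1,\dots,b_{m'}\}$ whose points have norm greater than $t$ and lie on the boundary of one admissible half-space containing no $b_i$. Then*

(19) $$\mathrm E(T)\le CB_j\,e^{-c\Delta},\qquad B_j:=\frac{\theta_j^dk_j^{1/d}}{\lambda_j}+\lambda_j^2\theta_j^{d-1}.$$

The divisor $\lambda_j$ is the source of the logarithm in (4). The proof compares a count with a geometric measure, in the spirit of Borgwardt (1987) and Kelner and Spielman (2006), and passes to a thinner sample as in Clarkson and Shor (1989).

**Proof:**
Cover the admissible half-spaces by zones, each with a step $\eta$ and a radius $\delta$:

- Zone $0$ is given by $\angle H\le4\lambda\varepsilon$. Here $\eta:=\varepsilon/\lambda$ and $\delta:=5\lambda\varepsilon$.
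- Zone $\ell\ge1$ is given by $\angle H\ge4\lambda\varepsilon$ and $(\ell-1)\theta/\lambda\le\angle H\le\ell\theta/\lambda$. Here $\eta:=\varepsilon$ and $\delta:=2\ell\theta/\lambda$.

Every $H$ in a zone satisfies $\angle H+\eta\le\delta$. Fix $\ell$, and let $T_\ell$ be defined like $T$, using only zone $\ell$.

*One ridge.* Condition on the points of a set $R$ lying on the boundary of some admissible half-space. Then $R$ is within distance $3\theta$ of $e$, and $\operatorname{aff}R$ has a distance $D\in[t,1]$ from the origin. In particular $W(R)\le C|R|$.

The half-spaces of positive height with $R$ on their boundary are $H_\phi=H(u_\phi,D\cos\phi)$, $|\phi|<\pi/2$, where $u_\phi$ traverses a great circle at unit speed. They satisfy

(20) $$H_{\phi_1}\cap H_{\phi_2}\subset H_\psi\qquad\text{for }\phi_1\le\psi\le\phi_2 .$$

Let $\Phi\subset[-\theta,\theta]$ be the compact set of parameters belonging to zone $\ell$. Let $A_\phi$ be the event that some $H_\psi$ with $\psi\in\Phi\cap[\phi,\phi+\eta]$ contains no $b_i$. If $R$ is counted in $T_\ell$, then $\int 1_{A_\phi}d\phi\ge\eta$.

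A given set $Z$ is missed by all $b_i\notin R$ with probability at most $e^{-\kappa(Z)/2}$. Assuming $\Phi\cap[\phi,\phi+\eta]\ne\emptyset$, we apply this and (20) in two ways.

First take for $\phi_1,\phi_2$ the extreme points of $\Phi\cap[\phi,\phi+\eta]$. Both parts of lemma 5 together give $\mathrm P(A_\phi)\le Ce^{-c(\ell+\Delta)}$.

Next take $\phi$ and $\phi+\eta$, and let $H_1$ be the higher of the two half-spaces. Its height is at least $t$ if $0\notin[\phi,\phi+\eta]$, and at least $t\cos\varepsilon$ otherwise. For $\ell\ge1$ also $\angle H_1\ge3\lambda\varepsilon$. So lemma 5 ii) gives $\mathrm P(A_\phi)\le Ce^{-c\kappa(H_1)}$.

We take the geometric mean of the two bounds and integrate over $\phi$. With a constant $c_1>0$, the probability that $R$ is counted is at most

(21) $$\frac C\eta\,e^{-c(\ell+\Delta)}I(R),\qquad I(R):=\int_{\angle H_\phi\le\delta}e^{-c_1\kappa(H_\phi)}\,d\phi .$$

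*Summation.* On $\{\|x\|>t\}$ the law of $b_i$ is at most $2\kappa/m$. Hence

(22) $$\mathrm E(T_\ell)\le\frac C\eta\,e^{-c(\ell+\Delta)}\sum_{Q'\subset Q,\ \#Q'\le d}\int|R|\,I(R)\,\kappa(dx_1)\cdots\kappa(dx_p).$$

Here $p=d-\#Q'$, and $R=Q'\cup\{x_1,\dots,x_p\}$ ranges over the sets considered above.

Let $\Pi$ be a Poisson process of intensity $c_1\kappa$. It misses $H_\phi$ with probability $e^{-c_1\kappa(H_\phi)}$. By Mecke's formula, $c_1^p$ times the integral in (22) equals
$$\mathrm E\sum_{x_1,\dots,x_p\in\Pi\text{ distinct}}|R|\int_{\angle H_\phi\le\delta}1\{H_\phi\cap\Pi=\emptyset\}\,d\phi,$$
with the same restriction on $R$.

Let $P$ be the convex hull of the points of $Q'\cup\Pi$ within distance $3\theta$ of $e$. If $H_\phi$ misses $\Pi$, then $R$ spans a face of $P$ with outer normal $u_\phi$. By lemma 4 the last sum is therefore at most $C\delta\theta^{d-1}$.

Thus $\mathrm E(T_\ell)\le C(\delta/\eta)\theta^{d-1}e^{-c(\ell+\Delta)}$. The quotient $\delta/\eta$ equals $5\lambda^2$ for $\ell=0$ and $2\ell\theta k^{1/d}/\lambda$ otherwise. Summation over $\ell$ yields (19). □

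Say that a boundary simplex has *class* $j$ if its height lies in $[t_j,t_{j-1})$. Let $\nu_j$ be the expected contribution of class $j$ to (9).

**Lemma 7:** *We have*

(23) $$\nu_j\le Ck_j^{1/d}e^{-c\lambda_j},\qquad \mathrm E(s)\le\sum_{j\le J}\nu_j+\frac1m,$$

(24) $$\operatorname{Var}(s)\le C\sum_{i\le j\le J}\nu_iB_j\,e^{-c(\lambda_j/2-\lambda_i)_+}+\frac{C\,\mathrm E(s)}m\sum_{i\le J}\nu_i\lambda_i+\frac1m .$$

**Proof:**
Let $s'$ be the contribution of the classes $0,\dots,J$. By lemma 1, $\mathrm P(s\ne s')\le Cm^de^{-\ln^2m}$. So by (10) the first two moments of $s$ exceed those of $s'$ by at most $1/m$.

Almost surely the vertices of a simplex of class $j$ have norm greater than $t_j$. Cover the sphere by $C\theta_j^{-d}$ caps of radius $2\theta_j$, and apply lemma 6 to each with $h=1$ and $Q=\emptyset$. This gives (23), because by (17)

(25) $$B_j\le C\lambda_j^2\theta_j^dk_j^{1/d}.$$

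Now expand $s'^2$ as a sum over pairs of boundary simplices, with heights $h,h'$. Call a pair *far* if the normals enclose an angle greater than $2\theta_j$, where $j$ is the larger class. The two closed half-spaces are then disjoint within $\Omega_n$, and the simplices have no common vertex. The other points avoid both half-spaces with probability
$$(1-G(h)-G(h'))^{m-2n}\le(1-G(h))^{m-2n}(1-G(h'))^{m-2n}.$$
The corresponding probability for a single simplex is $(1-G(h))^{m-n}$. So the far pairs contribute at most
$$\Big(\sum_i\nu_i(1-\lambda_i/m)^{-n}\Big)^2\le\mathrm E^2(s)+\frac{C\,\mathrm E(s)}m\sum_i\nu_i\lambda_i .$$
This treatment of far pairs follows Küfer (1993).

For the remaining pairs $(S,S')$, including $S=S'$, we may assume $h\ge h'$ at the cost of a factor 2. Condition on the vertices $Q$ of $S$ and on the emptiness of its half-space $H_*$. If $S$ has class $i$ and $S'$ has class $j\ge i$, then the half-space of $S'$ is admissible, and $\Delta\ge(\lambda_j/2-\lambda_i)_+$. The sum of the $\tilde W(S')$ is at most $T/2$. So lemma 6 gives the first term of (24). □

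**Proof of theorem 1 i):**
We have $\sum_i\nu_i\le\mathrm E(s)$ and $\sum_{j\ge i}e^{-c(\lambda_j/2-\lambda_i)_+}\le C$. Hence (24) yields
$$V_m\le C\max_{j\le J}B_j/\mathrm E(s)+o(1).$$
By lemma 3, $k_j^{1/d}/\mathrm E(s)\le C\min(m^{1/d},e^{2\lambda_j})$. If $\lambda_j\le(\ln m)/(4d)$, this minimum is at most $m^{1/(2d)}$. Otherwise the divisor $\lambda_j$ in (19) is at least $c\ln m$. Therefore
$$V_m\le C\theta_J^d\,\frac{m^{1/d}}{\ln m}+C\ln^4m ,$$
and (4) follows from $\theta_J\to0$. □

**Proof of theorem 2:**
Call $m$ *$K$-regular* if $k_j\le2^{Kj}k_0$ for $1\le j\le J$. For such $m$ and $i\le j$, lemma 3 gives $k_i^{1/d}\le k_j^{1/d}\le C2^{Kj}\mathrm E(s)$. We insert (17), (23) and (25) into (24) and use $\lambda_i+(\lambda_j/2-\lambda_i)_+\ge\lambda_j/2$. The result is
$$V_m\le C\Big(\theta_0^d+\frac1m\Big)\sum_{j\ge0}(j+1)\,2^{(2K+3)j}e^{-c2^j}.$$
Since $1/m\le C\theta_0^d$ and $\theta_0^2\asymp1-\tilde G(1/m)$, this is (6).

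The other $m$ are counted by the covering argument behind the Hardy–Littlewood maximal inequality. The function
$$\psi(y):=-\log_2\overline F(\tilde G(2^{-y})),\qquad y\ge1,$$
is nondecreasing, and $0\le\psi(y)\le y$ because $\overline F\ge G$. If a large $m\le M$ is not $K$-regular, then $\psi(y)-\psi(y-j)>Kj$ for $y=\log_2m$ and some $1\le j\le J$.

Let $U$ be the union of these finitely many intervals $[y-j,y]$. A minimal subcover splits into two families of disjoint intervals. So $U$ has length at most $2\psi(\log_2M)/K\le(2/K)\log_2M$.

For each irregular $m$ considered, $U$ contains $[\log_2(m-1),\log_2m]$, whose length is at least $1/(m\ln2)$. The reciprocals of these $m$ thus sum to at most $(2/K)\ln M$, as required.

Since $K$ is arbitrary, each set $\{m\mid V_m>1/q\}$ has logarithmic density zero. A diagonal argument gives the last assertion. □

For the lower bounds we use the local perturbation method of Reitzner (2005). Without regularity of $F$, the scale of the perturbation is not known beforehand, so we first treat all scales. For $0<x\le\theta_0$ put
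$$\omega(x):=m\,x^d\,\mathrm P(t_0+x^2<\|a\|\le t_0+4x^2).$$

**Lemma 8:** *For $n\ge3$ and $0<x\le\theta_0$ we have $\operatorname{Var}(s)\ge c\,\omega(x)^{n+1}x^{d-2}$.*

**Proof:**
Let $v_1,\dots,v_n\in\mathbb R^d$ be unit vectors forming a regular simplex, and put
$$f(y):=\sum_{i<j}\big|\{y\}\cup\{v_l\mid l\ne i,j\}\big| .$$
Each summand is a positive multiple of the distance from $y$ to a flat of codimension two. It is convex and not affine on any open set. Hence the simplex has interior points $y',y''$ with $f(y')\ne f(y'')$.

Put $\rho:=bx$. The small constants $\beta$ and then $b$ will be fixed in terms of $n$. By the pigeonhole principle, some shell $r\le\|a\|\le r(1+\beta\rho^2)$ with $r\ge t_0+x^2$ has mass at least $c\,\omega(x)\rho^{-d}/m$.

For a unit vector $e$, identify $e^\perp$ with $\mathbb R^d$ and write points as $r(e+\rho y+\rho^2ze)$. Let $S_1,\dots,S_n,S',S''$ be the parts of the shell within angle $\beta\rho$ of $e+\rho v_1,\dots,e+\rho v_n,e+\rho y',e+\rho y''$. They all have the same mass, at least $c\,\omega(x)/m$. On them $z=-\|y\|^2/2+O(\beta+\rho)$.

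Take any $w_i\in S_i$ and any *apex* $w\in S'\cup S''$. For small $\beta$ and $\rho$, the apex lies above the interior of the simplex of the $w_i$ in these coordinates. The $n+1$ hyperplanes spanned by $n$ of the points are graphs $z=\xi^Ty+\xi_0$ with $\|\xi\|,|\xi_0|\le C_1$. Since $\max_iv_i^Ty\ge\|y\|/d$, the half-spaces above them lie in
$$U_e:=\bigcup_{i=1}^n\{z>-C_1-dC_1v_i^Ty\}.$$
We take $C_1\ge1$, so that $U_e$ also contains $S_1,\dots,S_n,S',S''$.

The half-spaces forming $U_e$ have normals within angle $C\rho$ of $e$ and heights at least $r-C\rho^2$. For small $b$ these heights exceed $t_0$, so $\mu(U_e)\le n/m$. Also, $U_e$ meets the shell only within angle $C\rho$ of $e$. We can thus select at least $c\rho^{-d}$ directions $e$ whose sets $U_e$ are disjoint within the shell.

Let $A_e$ be the event that $U_e$ contains exactly $n+1$ sample points, one in each $S_i$ and one in $S'\cup S''$. Then $\mathrm P(A_e)\ge c\,\omega(x)^{n+1}$. Condition on which $A_e$ occur, on the indices of their apexes, and on all other points. The apexes are then independent, and each lies in $S'$ or $S''$ with probability $\frac12$.

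On $A_e$, the $w_i$ form a boundary simplex of the sample without $w$. Adding $w$ replaces it by the $n$ simplices joining $w$ to its ridges. These form the whole star of $w$, so nothing else changes. Consequently, $s$ is a conditionally constant term plus the sum, over the $A_e$ that occur, of
$$\frac12\sum_{i<j}W\big(\{w\}\cup\{w_l\mid l\ne i,j\}\big)=c_2\,\rho^{d-1}\big(f(y)+O(\beta+\rho)\big).$$
Here $c_2>0$ depends only on $n$, and $y$ is $y'$ or $y''$ according to the position of $w$. For small $\beta$, each summand has conditional variance at least $c\rho^{2d-2}$. Hence $\operatorname{Var}(s)\ge c\rho^{2d-2}\sum_e\mathrm P(A_e)$, which is the claim. □

**Proof of theorem 3:**
Let $x$ run through the powers of two not exceeding $\theta_0$. By (11) and $mG(t_0)=1$ we have $\sum_x\omega(x)\ge c$. Since $\omega(x)\le(x/\varepsilon_0)^d$, the terms with $x\ge c_3\varepsilon_0$ still sum to at least $c/2$ if $c_3$ is small.

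Over this range the sum of $(\varepsilon_0/x)^{1/(n+1)}$ is bounded. So some $x\in[c_3\varepsilon_0,\theta_0]$ satisfies $\omega(x)^{n+1}\ge c\,\varepsilon_0/x$, and lemma 8 gives

(26) $$\operatorname{Var}(s)\ge c\,\varepsilon_0\,x^{d-3}.$$

i) For $d\ge3$ we obtain $\operatorname{Var}(s)\ge c\varepsilon_0^{d-2}$. By lemma 3 this is at least $c\,\mathrm E(s)^{2-d}$. As $\mathrm E(s)\le Cm^{1/d}$ by (23), both inequalities in (7) follow.

ii) Now constants may depend on $\mu$. For these laws $\overline F(h)\le C\,\overline F((1+h)/2)$ near $h=1$, so (11) gives $G(h)\ge c(1-h)^{d/2}\overline F(h)$. Together with (17), this shows $k_j\asymp\lambda_j\theta_j^{-d}$ and hence $k_j\le C\lambda_jk_0$. All large $m$ are therefore $K$-regular for one fixed $K$, and the proof of theorem 2 recovers Küfer's bound $V_m\le C\theta_0^d$.

Moreover $x\asymp\varepsilon_0\asymp\theta_0$, and $\mathrm E(s)\le C/\theta_0$ by (23). So (26) yields $V_m\ge c\theta_0^d$, which completes the proof of (8). □
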